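# Beyond GRALIS: Sharp Bounds on How Symmetric and Complete a Non-Shapley Attribution Can Be

Claude

*Autonomous unpublished manuscript*

## Abstract

GRALIS (Fanale, 2026) departs from the Shapley value through a locality kernel and a joint integration path, and in return satisfies completeness and symmetry only approximately. By Shapley's theorem, some loss is unavoidable. This paper determines how small it can be. For a linear attribution method on $n$ features, we compare its *defect*, the worst violation of the axioms on models with marginal contributions in $[-1,1]$, with its *distance* from the Shapley value on the same models.

Five theorems are proved. (T1) A method at distance $D$ has defect $\Omega(D\log n/(n\log\log n))$. If its weights are probabilities and $D$ is constant, the defect is $\Omega(\log n/n)$. (T2) The second bound is attained by an exactly complete method whose distance is asymptotically the largest possible. (T3) The first bound is also attained, so the stability constant of Shapley's theorem is $\Theta(n\log\log n/\log n)$. (T4) A constant disagreement on a constant fraction of the features of one model requires defect $\Omega(n^{-1/2})$. (T5) A normalized locality kernel preserves completeness exactly when it comes from a Plackett–Luce random order, which answers a question left open by Fanale. Such kernels attain T4 but cannot attain T1.

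## 1 Introduction

Attribution methods are commonly compared by the axioms they satisfy. Among linear methods on coalition games, only the Shapley value is complete, symmetric and zero on unused features [1]. Any other method must weaken one of these properties, and it is natural to hope that a slight weakening will do.

GRALIS [2] makes this trade explicit. Its comparison table marks completeness and symmetry as approximate. It proves that a non-constant kernel breaks completeness before normalization, exhibits a failure of symmetry, and settles the normalized case for two features. It also separates a *weak form* of attribution, with signed weights, from a *canonical structure*, whose weights are probabilities.

These results do not say how far a different kernel, path or weighting could reduce the violations. We answer this up to constant factors. The answer differs for normalized kernels, for the canonical structure and for the weak form.

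**Contributions.**

1. **A lower bound for every linear redesign.** The defect per unit of distance from the Shapley value is at least of order $\log n/(n\log\log n)$. This order is attained with exact completeness (Theorems 1 and 3).
2. **A threshold for probability weights.** Defect $o(\log n/n)$ forces convergence to the Shapley value. With defect $O(\log n/n)$, a complete method can report $1-o(1)$ where the Shapley value is $-1+o(1)$ (Theorems 1 and 2).
3. **A second threshold for disagreement on many features.** This threshold is of order $n^{-1/2}$ (Theorems 4 and 5).
4. **All completeness-preserving normalized kernels.** They are determined for every $n$, and the Gaussian kernel is never among them (Theorem 5).

**Paper organization.** Section 2 reviews earlier work. Section 3 gives the definitions and the five theorems, Section 4 compares the resulting limits, and Section 5 concludes. Appendix A contains the full proofs of Theorems 1 and 4.

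## 2 Background and Related Work

### 2.1 Coalition-Weighted Attribution Methods

**Baseline Shapley [3].** The Shapley value is applied to the game in which absent features are held at a baseline.

**Random-order values [4].** A feature receives its expected marginal contribution to its predecessors in a random order. Weber showed that these are exactly the complete methods with probability weights. They include weighted Shapley values [5] and the asymmetric and priority-aware values used in explanation [6, 7].

**GRALIS [2].** The Shapley weights are multiplied by a kernel and normalized separately for each feature. The marginal contribution is replaced by a gradient integral along a path that moves the feature together with its predecessors.

### 2.2 Exact Characterizations and the Remaining Gap

The uniqueness theorems of Shapley [1] and Young [8], and Pintér's proof of the latter [9], assume that the axioms hold exactly. So does Ertemel's characterization of weighted Shapley values by Luce conditioning [10]. The values that appear in Theorem 5 are the known dual weighted Shapley values [5]. The new statement is that a normalized kernel can produce no other complete method.

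For approximate axioms, an elementary argument bounds the distance by $O(n)$ times the defect (Lemma A.1(a) and (d)). We know of no earlier work that improves on this or determines the correct order.

### 2.3 Positioning Relative to Influence Inequalities

Our main tool is Talagrand's biased form [11] of the Kahn–Kalai–Linial theorem [12]. Its deterioration at small bias, also studied by Friedgut and Kalai [13], is the source of the factor $\log\log n$. The blocks in our examples come from the tribes function of Ben-Or and Linial [14]. Kalai's quantitative Arrow theorem [15] is an earlier use of Fourier analysis to make an axiomatic theorem robust. We also use Weber's reading of completeness as flow conservation [4] and Owen's integral formula [16].

## 3 The Defect Framework

### 3.1 Definitions and Notation

Let $N=\{1,\dots,n\}$ with $n\ge2$. A *game* is a function $v:2^N\to\mathbb R$, and games differing by a constant are identified. Write $S+i=S\cup\{i\}$, $S-i=S\setminus\{i\}$, $s=|S|$, and

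$$\partial_iv(S)=v(S+i)-v(S-i),\qquad \mathcal B=\{v:\ |\partial_iv(S)|\le1\text{ for all }i,S\}.$$

Features $i,j$ are *interchangeable* if $v(S+i)=v(S+j)$ for every $S$ containing neither. Let $\mathbb E_t$ denote expectation over a set containing each feature independently with probability $t$. The Shapley value is

$$\mathrm{Sh}_i(v)=\sum_{S\not\ni i}w_s\,\partial_iv(S)=\int_0^1\mathbb E_t\,\partial_iv\,dt,\qquad w_s=\frac{s!\,(n-1-s)!}{n!}.$$

**Definition 3.1 (Rules).** A *rule* is a linear map $\psi$ from games to $\mathbb R^n$. It is *weighted* if $\psi_i(v)=\sum_{S\not\ni i}p_i(S)\,\partial_iv(S)$ for real weights $p_i(S)$. It is *canonical* if, in addition, each $p_i$ is a probability distribution.

**Definition 3.2 (Distance and defect).** With all suprema over $v\in\mathcal B$ and over the features involved, put

$$\begin{aligned}
\operatorname{dist}(\psi)&=\sup|\psi_i(v)-\mathrm{Sh}_i(v)|,\\
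\operatorname{sym}(\psi)&=\sup\{|\psi_i(v)-\psi_j(v)|:\ i,j\text{ interchangeable in }v\},\\
\operatorname{nul}(\psi)&=\sup\{|\psi_i(v)|:\ \partial_iv\equiv0\},\\
\operatorname{com}(\psi)&=\tfrac1n\sup\Big|\sum\nolimits_i\psi_i(v)-v(N)+v(\emptyset)\Big|.
\end{aligned}$$

The *defect* $\operatorname{def}(\psi)$ is the largest of the last three. A rule is *complete* if $\operatorname{com}(\psi)=0$.

Dividing the completeness error by $n$ only strengthens the lower bounds. All rules constructed below have $\operatorname{com}=\operatorname{nul}=0$.

For $g:2^{N-i}\to\mathbb R$, define the test game

$$v_g(S)=\big(\mathbf 1[i\in S]-\tfrac12\big)\,g(S-i).$$

Then $\partial_iv_g=g$, and $v_g\in\mathcal B$ whenever $|g|\le1$.

**Lemma 3.3 (From games to weights).**

(i) *For every rule $\psi$ there is a weighted rule $\psi'$ with $|\psi_i(v)-\psi_i'(v)|\le\operatorname{nul}(\psi)$ on $\mathcal B$. In particular, $\operatorname{def}(\psi')\le3\operatorname{def}(\psi)$.*

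(ii) *A weighted rule has $\operatorname{dist}(\psi)=\max_i\sum_{S\not\ni i}|p_i(S)-w_s|$. This is at most $2$ for a canonical rule.*

(iii) *For a weighted rule and $i\ne j$,*
$$\sum_{S\not\ni i,j}\big(|p_i(S)-p_j(S)|+|p_i(S+j)-p_j(S+i)|\big)\le2\operatorname{sym}(\psi).$$

*Proof.* (i) Put $\psi_i'(v)=\psi_i(v_g)$ with $g=\partial_iv$. The game $v-v_g$ equals $\frac12(v(S+i)+v(S-i))$, which lies in $\mathcal B$ and does not depend on $i$.

(ii) The upper bound is immediate. Equality holds for $v_g$ with $g(S)=\operatorname{sign}(p_i(S)-w_s)$.

(iii) For $a,b:2^{N-i-j}\to[-1,1]$ and $S\not\ni i,j$, set
$$v(S)=-\tfrac12a(S),\qquad v(S+i)=v(S+j)=0,\qquad v(S+i+j)=\tfrac12b(S).$$
Then $v\in\mathcal B$ and $i,j$ are interchangeable. Choosing $a$ and $b$ as the signs of the two differences makes $\psi_i(v)-\psi_j(v)$ equal to half the stated sum. ∎

**Remark 3.4 (Scope: models and games).** Fix an input $x$ and a baseline $x'$ that differ in every coordinate. Each game is $v(S)=F(x_S)-F(x')$ for a multilinear model $F$, unique up to a constant. The condition $v\in\mathcal B$ says that $|(x_i-x_i')\nabla_iF|\le1$ on the box between $x'$ and $x$. Any attribution that is linear in $F$ and ignores additive constants therefore restricts to a rule, whatever its path or kernel, and the lower bounds apply to it. Conversely, each rule constructed here is an attribution for every model, through that model's game.

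**Remark 3.5 (Where GRALIS stands).** On a multilinear model, the joint-path integral for a coalition $S$ is the mean of $\partial_iv(R)$. Here $R$ keeps each member of $S$ with probability $\alpha$, and $\alpha$ is uniform on $[0,1]$. Thus GRALIS is canonical. With the uniform kernel, $\Pr(|R|=k)=(H_n-H_k)/n$, where $H_k$ is the $k$th harmonic number. Lemma 3.3(ii) and the game with $\partial_iv(S)=\operatorname{sign}(H_n-H_s-1)$ for $i\notin S$ give
$$\operatorname{com}=\operatorname{dist}=\frac1n\sum_{k<n}|H_n-H_k-1|\longrightarrow\frac2e.$$
Its defect is therefore as large as its distance.

### 3.2 Theorem 1: Lower Bounds on the Defect

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and let $\psi$ be a rule with $D=\operatorname{dist}(\psi)>0$. Then*

$$\operatorname{def}(\psi)\ge c\,D\,\frac{\log n}{n\log\log n}.\tag{1}$$

*If $\psi$ is canonical, then also*

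$$\operatorname{def}(\psi)\ge c\,\frac{D}{\log(16/D)}\cdot\frac{\log n}{n}.\tag{2}$$

*Proof idea.* Let $\delta$ be the defect. The axioms force the relative weight errors $p_i(S)/w_s-1$ to be close to a single function $h(S)$. Every feature has influence $O(\delta)$ on $h$, on average over the bias $t$. For $t\in[\tau,1-\tau]$, an $L^1$ form of Talagrand's inequality bounds the contribution of $h$ to the distance by $O(n\delta\log(1/\tau)/\log n)$. Near the endpoints, flow conservation bounds it by $O(\tau n\delta)$. Taking $\tau=1/\log n$ gives (1). Positive weights give the endpoint bound $O(\tau+\delta)$, and hence (2). The full proof is in Appendices A.1–A.3.

### 3.3 Theorem 2: A Nearly Symmetric Rule at Maximal Distance

Let $r=\lceil\log_2n\rceil$, and fix $m=\lfloor n/r\rfloor$ disjoint blocks of $r$ features. Draw an ordered pair of distinct blocks uniformly. Place the first block at the start of the order, the second at the end, and all other features in between. Order each of the three parts uniformly at random. Let $\psi$ be the resulting random-order value.

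**Theorem 2.** *For $m\ge2$, this rule is canonical and complete, and*
$$\operatorname{def}(\psi)\le\frac8m=(8+o(1))\frac{\log_2n}{n}.$$
*For every feature $i$ there is a game $v\in\mathcal B$ with*
$$\psi_i(v)\ge1-\frac4m,\qquad \mathrm{Sh}_i(v)\le-1+\frac2{r^2}.$$

*Proof.* Every random-order value is canonical, and it is complete by telescoping.

Let $i,j$ be interchangeable. If neither belongs to a drawn block, the conditional law of the order is invariant under their exchange, so their conditional attributions agree. The remaining case has probability at most $4/m$, and in it the attributions differ by at most $2$.

Now fix $i$ and consider only blocks that do not contain $i$. Let $g(S)=1$ if $S$ contains one such block and is disjoint from another, and let $g(S)=-1$ otherwise. The predecessor set of $i$ has $g=1$ unless $i$ lies in a drawn block, which has probability at most $2/m$. Hence $\psi_i(v_g)\ge1-4/m$.

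Under $\mathbb E_t$, the event $g=1$ has probability at most $m^2(t(1-t))^r\le m^24^{-r}\le r^{-2}$. Integrating over $t$ bounds $\mathrm{Sh}_i(v_g)$. ∎

**Corollary 3.6 (Threshold).** *For each fixed $D\in(0,2)$, the least defect of a canonical rule at distance at least $D$ is $\Theta(\log n/n)$. The same holds among complete canonical rules.*

*Proof.* Combine (2) with Theorem 2. ∎

**Remark 3.7 (Pure interactions do not reveal the distance).** On the game $\mathbf 1[T\subseteq S]$, the shares of the members of $T$ sum to one and differ by at most $8/m$. Each is therefore within $8/m$ of the Shapley share $1/|T|$. An interaction-by-interaction comparison, of the kind made for GRALIS in [2], shows only a vanishing absolute discrepancy for this rule.

### 3.4 Theorem 3: The Iterated Logarithm Is Necessary

The next construction changes the weights mainly on small coalitions, where shorter blocks can be recognized.

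**Theorem 3.** *For large $n$ and every $D>0$, there is a complete weighted rule with*
$$\operatorname{dist}(\psi)=D,\qquad\operatorname{def}(\psi)\le(12+o(1))\,D\,\frac{\log n}{n\log\log n}.$$
*It is canonical when $D$ is small enough in terms of $n$. Consequently, the least $K_n$ such that $\operatorname{dist}\le K_n\operatorname{def}$ for all rules satisfies*
$$K_n=\Theta\!\left(\frac{n\log\log n}{\log n}\right).$$

*Proof.* *Step 1: construction.* Let $r$ be the least even integer with $r^{r-1}\ge2n$, so $r\sim\log n/\log\log n$. Fix $\lfloor n/r\rfloor$ disjoint blocks of size $r$, and split each into ordered pairs $(a,b)$. The total number of pairs is $L\sim n/2$.

For a pair $(a,b)$ in a block $G$, define a random order as follows:

- The members of $G\setminus\{a,b\}$ come first, in increasing order.
- Feature $a$ comes next, at time $0$, and $b$ arrives at time $1/r$.
- Features outside $G$ arrive at independent uniform times in $(0,1)$.

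Let $R^{ab}$ be its random-order value, and define $R^{ba}$ by exchanging the roles of $a$ and $b$. Put
$$U^{ab}=R^{ab}-R^{ba},\qquad U=\frac1L\sum_{(a,b)}U^{ab},\qquad\psi=\mathrm{Sh}+\kappa U\quad(\kappa>0).$$
Since $\sum_iU_i=0$, the rule $\psi$ is complete. The weights of each $U_i$ sum to zero and every $w_s$ is positive, so $\psi$ is canonical for small $\kappa$.

*Step 2: defect.* Couple the two orders by using the same outside arrival times. For $v\in\mathcal B$,
$$|U_i^{ab}(v)|\le\begin{cases}0,&i\in G\setminus\{a,b\},\\2,&i\in\{a,b\},\\2/r,&i\notin G.\end{cases}\tag{3}$$
The last case holds because the two predecessor sets agree if $i$ arrives after time $1/r$.

Let $i,j$ be interchangeable. If both lie outside $G$, then $U_i^{ab}(v)=U_j^{ab}(v)$. At most $r$ pairs lie in a block containing $i$ or $j$, and for each such pair at most one of $i,j$ is outside the block. Each of $i,j$ belongs to at most one pair. Therefore
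$$\operatorname{def}(\psi)\le\frac\kappa L\Big(r\cdot\frac2r+4\Big)=\frac{6\kappa}L.$$

*Step 3: distance.* Fix $i$. Say that $S$ *marks* a feature $e$ if $e$ lies in a block $G\not\ni i$ and $S\cap G=G-e$. If $S$ marks exactly one feature, let $g(S)=1$ when that feature is second in its pair, and $g(S)=-1$ when it is first. Otherwise let $g(S)=0$.

Take a pair $(a,b)$ whose block avoids $i$, and suppose that $i$ arrives at time $t<1/r$. Its predecessor set marks $b$ in the first order and $a$ in the second. A feature in another block is marked with probability at most $nt^{r-1}\le1/2$. The difference between the two values of $g$ is $0$ in that event and $2$ otherwise. Thus $U_i^{ab}(v_g)\ge1/r$.

At most $r/2$ pairs share a block with $i$, and by (3) they contribute at least $-2$ in total. Hence
$$\operatorname{dist}(\psi)\ge\kappa\Big(\frac1r-\frac5{2L}\Big).$$
The distance is proportional to $\kappa$, so $\kappa$ can be chosen to make it $D$. Steps 2 and 3 give the stated defect, and (1) gives the matching upper bound on $K_n$. ∎

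### 3.5 Theorem 4: Disagreement on Many Features

The game in Theorem 2 depends on the feature. The next result limits what can happen on a single game.

**Theorem 4.** *There is an absolute constant $C$ such that every rule $\psi$ and every $v\in\mathcal B$ satisfy*
$$\Big(\frac1n\sum_i\big(\psi_i(v)-\mathrm{Sh}_i(v)\big)^2\Big)^{1/2}\le C\sqrt n\,\operatorname{def}(\psi).$$

*Proof idea.* A unit linear combination of the Shapley values is an expected reward collected along a uniform random order. By Bessel's inequality, changing one step of the order changes the expected remaining reward by $O(1)$. The defect bounds the total non-uniformity of the relevant steps by $O(n\operatorname{def}(\psi))$. The full proof is in Appendix A.4.

At defect $O(\log n/n)$, only $O(\log^2n)$ features of any one model can therefore differ from their Shapley values by a constant.

### 3.6 Theorem 5: Complete Normalized Kernels

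A *kernel* is a positive function $\pi$ on the proper subsets of $N$. Its normalized rule $\psi^\pi$ has weights
$$p_i(S)=\frac{w_s\pi(S)}{Z_i},\qquad Z_i=\sum_{S\not\ni i}w_s\pi(S).$$
Fanale determines when this rule is complete for $n=2$ and leaves the general case open [2, §3.3 and Appendix A.2]. For positive rates $\lambda_1,\dots,\lambda_n$, write $\lambda(T)=\sum_{j\in T}\lambda_j$ and
$$a_\lambda(S)=\int_0^\infty e^{-t\lambda(N\setminus S)}\prod_{j\in S}(1-e^{-\lambda_jt})\,dt.$$

**Theorem 5.**

(a) *The rule $\psi^\pi$ is complete if and only if $\pi(S)$ is proportional to $a_\lambda(S)/w_s$ for some positive $\lambda$. It is then the random-order value for independent exponential arrival times with rates $\lambda_j$, that is, for a Plackett–Luce order.*

(b) *If $\psi^\pi$ is complete and $\pi(\{j\})\le\pi(\emptyset)$ for every $j$, then $\pi$ is constant. In particular, the Gaussian kernel of [2] is incomplete at every finite bandwidth.*

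(c) *Every complete kernel rule satisfies $\operatorname{dist}\le2\sqrt n\operatorname{sym}$.*

(d) *For large $n$, some complete kernel rule with defect $O(n^{-1/2})$ differs from the Shapley value by more than $1/8$ on at least $n/3$ features of one game in $\mathcal B$. Thus (c) and Theorem 4 are sharp up to constants.*

*Proof.* (a) With exponential arrivals, the predecessor set of $i$ equals $S$ with probability $\lambda_ia_\lambda(S)$. Normalizing the stated kernel therefore gives this random-order value, which is complete.

Conversely, let $\psi^\pi$ be complete, and put $a(S)=w_s\pi(S)$ and $\lambda_i=1/Z_i$. Comparing coefficients in $\sum_i\psi_i^\pi(v)=v(N)-v(\emptyset)$ gives
$$\lambda(N)a(\emptyset)=1,\qquad\lambda(N\setminus T)\,a(T)=\sum_{i\in T}\lambda_i\,a(T-i)\quad(\emptyset\ne T\ne N).\tag{4}$$
These equations determine $a$ from $\lambda$ by induction on $|T|$. The function $a_\lambda$ also satisfies them, because its rule is complete. Hence $a=a_\lambda$.

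(b) Put $q_j=\pi(\{j\})/\pi(\emptyset)$. Since $w_1/w_0=1/(n-1)$, equation (4) at $T=\{j\}$ gives $\lambda_j/\lambda(N)=q_j/(n-1+q_j)$. Thus
$$\sum_j\frac{q_j}{n-1+q_j}=1.$$
For $n=2$ this is the condition $q_1q_2=1$ found in [2]. If every $q_j\le1$, each summand is at most $1/n$, so every $q_j=1$. The rates are then equal and $\pi$ is constant.

(c) Let $\rho=\max_{i,j}|\lambda_i-\lambda_j|/(\lambda_i+\lambda_j)$. On the game $\mathbf 1[i,j\in S]$, feature $i$ receives $\lambda_j/(\lambda_i+\lambda_j)$. Hence $\operatorname{sym}\ge\rho$.

Probability densities with affinity $A=\int\sqrt{PQ}$ satisfy $\|P-Q\|_1\le2\sqrt{1-A^2}$, by Cauchy–Schwarz. Affinities multiply over independent coordinates. For exponential laws with rates $\lambda_i$ and $\lambda_j$,
$$A^2=1-\Big(\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\Big)^2\ge1-\rho^2.$$
Replacing all rates by $\lambda_1$ produces the Shapley value, so $\operatorname{dist}\le2\sqrt n\,\rho$. This proves (c). Exchanging two rates shows in the same way that $\operatorname{sym}\le2\sqrt2\,\rho$.

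(d) Take disjoint sets $A^+,A^-,B^+,B^-$ of size $m=\lfloor n/4\rfloor$. With $\epsilon=6/\sqrt m$, use rates $1\pm\epsilon$ on $A^\pm$ and rate $1$ elsewhere. The defect is at most $2\sqrt2\,\epsilon$. Define
$$X=|S\cap A^+|-|S\cap A^-|,\qquad Y=|S\cap B^+|-|S\cap B^-|,$$
$$v(S)=\sqrt m\;\zeta(X/\sqrt m)\,\zeta(Y/\sqrt m),\qquad\zeta(y)=\max(-1,\min(1,y)).$$
Then $v\in\mathcal B$. For $j\in B^\pm$ and $S\not\ni j$, we have $\partial_jv=\pm\eta\,\zeta(X/\sqrt m)$. Here $\eta\in[0,1]$ depends only on $Y$ and equals $1$ when $|Y|\le\sqrt m-1$. Exchanging $A^+$ and $A^-$ shows that $\mathrm{Sh}_j(v)=0$.

Condition on $j$ arriving at time $t$, and evaluate $X,Y$ at its predecessor set. They are independent. Since $\mathbb EY^2\le m/2+1$, we have $\mathbb E\eta\ge0.4$ for large $m$. The variable $X$ stochastically dominates a symmetric one, so $\mathbb E\zeta(X/\sqrt m)\ge0$ for every $t$. For $t\in[1/2,2]$,
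$$\mathbb EX=2me^{-t}\sinh(\epsilon t)\ge m\epsilon/2=3\sqrt m,\qquad\operatorname{Var}X\le m/2.$$
Chebyshev's inequality gives $\Pr(X<\sqrt m)\le1/8$, so $\mathbb E\zeta(X/\sqrt m)\ge3/4$. This interval of arrival times has probability greater than $0.47$. Therefore $|\psi_j^\pi(v)|>0.47\cdot0.75\cdot0.4>1/8$ for all $2m$ features of $B^+\cup B^-$. ∎

## 4 Summary and Axiomatic Comparison

**Table 1.** Least defect compatible with a given departure from the Shapley value. Every entry is attained by an exactly complete rule.

| Class of rules | Required departure | Least defect |
|---|---|---|
| Complete normalized kernels | distance $\ge1/8$ | $\Theta(n^{-1/2})$ |
| All linear rules | $\ge1/8$ on $n/3$ features of one game | $\Theta(n^{-1/2})$ |
| Canonical rules | distance $\ge D$, fixed $D\in(0,2)$ | $\Theta(\log n/n)$ |
| All linear rules | distance $\ge D$, any $D>0$ | $\Theta\big(D\log n/(n\log\log n)\big)$ |

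Uniform-kernel GRALIS has distance and defect both tending to $2/e$. A canonical method can keep that distance, restore completeness and reduce the defect by a factor of order $n/\log n$, but no further. Allowing signed weights gains an additional factor of order exactly $\log\log n$.

## 5 Conclusions

For linear methods, the stability constant of Shapley's theorem has order $n\log\log n/\log n$. For probability weights, approximate axioms determine the attribution when their violation is $o(\log n/n)$, and can fail entirely to do so at $O(\log n/n)$. Normalized kernels with exact completeness are more restricted: they give only Plackett–Luce orders, for which the threshold is $n^{-1/2}$.

**Limitations and future work.**

*Constants and intermediate distances.* Leading constants are not determined. For canonical rules at distance $D\to0$, mixing the rule of Theorem 2 with the Shapley value gives defect $O(D\log n/n)$. Between constant distances and the very small ones covered by Theorem 3, a gap of at most $O(\log\log n)$ remains.

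*Theoretical scope.* The results concern linear methods and worst-case models. The examples use high-order interactions, and no claim is made about their empirical faithfulness.

## Appendix A. Deferred Proofs for §3.2 and §3.5

By Lemma 3.3(i), it suffices to treat weighted rules, at the cost of changing absolute constants. Fix such a rule and put $\delta=\operatorname{def}(\psi)$.

Let $\langle f\rangle_k$ be the average of $f$ over sets of size $k$. We use the identities
$$(n-s)w_s=\binom ns^{-1},\qquad(s+1)w_s=\binom n{s+1}^{-1},\qquad\int_0^1\mathbb E_tf\,dt=\frac1{n+1}\sum_{k=0}^n\langle f\rangle_k.$$

### A.1 One Function Controls All the Weights

Put $\gamma_i(S)=p_i(S)/w_s-1$, and define
$$h(S)=\frac1{n-s}\sum_{j\notin S}\gamma_j(S),\qquad\tilde h(S)=\frac1s\sum_{j\in S}\gamma_j(S-j),$$
with $h(N)=\tilde h(\emptyset)=0$. Let $I_i(t)=t(1-t)\,\mathbb E_t|\partial_ih|$.

**Lemma A.1.**

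(a) $\operatorname{dist}(\psi)\le4\delta+2\int_0^1\mathbb E_t|h|\,dt$.

(b) *For every $i$ and $t\in(0,1)$,*
$$\int_0^1I_i(u)\,du\le4\delta,\qquad I_i(t)\le\frac{4\delta(n+2)}{\sqrt{(n+1)t(1-t)}}.$$

(c) $\int_0^1|\mathbb E_th|\,dt\le\delta$.

(d) $\mathbb E_t|h|\le6n\delta$ *for every $t$.*

*Proof.* Collecting the coefficient of each $v(T)$ gives
$$\sum_i(\psi_i-\mathrm{Sh}_i)(v)=\sum_T\binom n{|T|}^{-1}\big(\tilde h(T)-h(T)\big)v(T).$$
The game $v=\frac12\operatorname{sign}(\tilde h-h)$ lies in $\mathcal B$. With $e_k=\langle|h-\tilde h|\rangle_k$, it follows that
$$\sum_{k=0}^ne_k\le2n\delta.\tag{5}$$

For $i\notin S$,
$$(n-s)\big(\gamma_i(S)-h(S)\big)=\sum_{j\notin S+i}\big(\gamma_i(S)-\gamma_j(S)\big),$$
$$(s+1)\big(\gamma_i(S)-\tilde h(S+i)\big)=\sum_{j\in S}\big(\gamma_i(S)-\gamma_j(S+i-j)\big).$$
Summing Lemma 3.3(iii) over $j$ therefore gives, for every $i$,
$$\sum_{S\not\ni i}w_s\Big[\frac{n-s}n|\gamma_i(S)-h(S)|+\frac{s+1}n|\gamma_i(S)-\tilde h(S+i)|\Big]\le2\delta.\tag{6}$$
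Replacing $\tilde h$ by $h$ adds at most $\frac1n\sum_ke_k\le2\delta$. Hence
$$\sum_{S\not\ni i}w_s\Big[\frac{n-s}n|\gamma_i(S)-h(S)|+\frac{s+1}n|\gamma_i(S)-h(S+i)|\Big]\le4\delta.\tag{7}$$

(a) The two coefficients in (7) sum to at least one, so
$$\sum_{S\not\ni i}w_s|\gamma_i(S)|\le4\delta+\frac1n\sum_{S\not\ni i}\Big[\frac{|h(S)|}{\binom ns}+\frac{|h(S+i)|}{\binom n{s+1}}\Big]=4\delta+\frac1n\sum_k\langle|h|\rangle_k.$$
Apply Lemma 3.3(ii).

(b) We have $I_i(t)=\sum_{S\not\ni i}t^{s+1}(1-t)^{n-s}|\partial_ih(S)|$, and
$$\int_0^1u^{s+1}(1-u)^{n-s}du=w_s\frac{(s+1)(n-s)}{(n+1)(n+2)}\le w_s\min\Big\{\frac{n-s}n,\frac{s+1}n\Big\}.$$
The integral bound follows from (7) and the triangle inequality.

The ratio of $t^{s+1}(1-t)^{n-s}$ to its integral is $(n+2)\Pr(\mathrm{Bin}(n+1,t)=s+1)$. Every point probability of this binomial law is at most $((n+1)t(1-t))^{-1/2}$, by the standard local bound. This gives the pointwise estimate.

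(c) Take the game depending only on coalition size whose increment from size $k$ to $k+1$ is $\operatorname{sign}\langle h\rangle_k$. Its completeness error is $\sum_k|\langle h\rangle_k|$, which is therefore at most $n\delta$. Finally, $\int_0^1|\mathbb E_th|\,dt\le\frac1{n+1}\sum_k|\langle h\rangle_k|$.

(d) Choose a pair $(S,i)$ uniformly subject to $|S|=k$ and $i\notin S$. Each pair has probability $w_k$. The conditional means of $\gamma_i(S)$ given $S$ and given $S+i$ are $h(S)$ and $\tilde h(S+i)$, respectively. Put
$$u_k=\mathbb E|\gamma_i(S)-h(S)|,\qquad\tilde u_k=\mathbb E|\gamma_i(S)-\tilde h(S+i)|.$$
Jensen's inequality gives
$$\langle|h|\rangle_{k+1}\le\langle|h|\rangle_k+u_k+e_{k+1},\qquad\langle|h|\rangle_k\le\langle|h|\rangle_{k+1}+\tilde u_k+e_{k+1}.$$
Summing (6) over $i$ gives
$$\sum_k\Big(\frac{n-k}nu_k+\frac{k+1}n\tilde u_k\Big)\le2n\delta.$$
For $k\le n/2$, iterate the first recursion from $\langle|h|\rangle_0=e_0$. For $k>n/2$, iterate the second from $\langle|h|\rangle_n=0$. Every $u_l$ or $\tilde u_l$ used has coefficient at least $1/2$ in the last display. With (5), this gives $\langle|h|\rangle_k\le4n\delta+2n\delta$ for every $k$. ∎

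### A.2 An Influence Inequality in $L^1$

We use the following published result.

**Talagrand's inequality** [11, Theorem 1.5]. *Let $t\in(0,1)$, let $\ell_t=\log\frac2{t(1-t)}$, and for $g:2^N\to\mathbb R$ let $D_ig(S)=(\mathbf 1[i\in S]-t)\,\partial_ig(S)$. There is an absolute constant $K$ such that*
$$\operatorname{Var}_t(g)\le K\ell_t\sum_i\frac{\|D_ig\|_2^2}{\log(e\|D_ig\|_2/\|D_ig\|_1)}.$$
*Norms are taken under $\mathbb E_t$, and terms with $D_ig=0$ are omitted.*

We have no useful bound on $\|h\|_\infty$, so we pass to $L^1$ by the standard device of truncation into layers.

**Lemma A.2.** *For any $h:2^N\to\mathbb R$, $t\in(0,1)$ and $M\ge2$,*
$$\mathbb E_t|h-\mathbb E_th|\le\frac{32K\ell_t}{\log M}\,t(1-t)\sum_i\mathbb E_t|\partial_ih|+4M\max_i\mathbb E_t|\partial_ih|.$$

*Proof.* *Step 1: bounded functions.* Suppose that $0\le g\le1$ and $\|\partial_ig\|_1\le1/M$ for all $i$. We have
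$$\|D_ig\|_2^2=t(1-t)\|\partial_ig\|_2^2,\qquad\frac{\|D_ig\|_2}{\|D_ig\|_1}\ge\frac{\|\partial_ig\|_2}{\|\partial_ig\|_1}.$$
If the last ratio is at least $M^{1/4}$, the $i$th denominator in Talagrand's inequality is at least $\frac14\log M$, and $\|\partial_ig\|_2^2\le\|\partial_ig\|_1$. Otherwise the denominator is at least one, and
$$\|\partial_ig\|_2^2\le M^{1/2}\|\partial_ig\|_1^2\le M^{-1/2}\|\partial_ig\|_1\le\frac4{\log M}\|\partial_ig\|_1.$$
Thus
$$\operatorname{Var}_t(g)\le\frac{4K\ell_t}{\log M}\,t(1-t)\sum_i\|\partial_ig\|_1.\tag{8}$$

*Step 2: layers.* Let $\mu$ be a median of $h$, let $f=(h-\mu)_+$, and put $a=\max_i\mathbb E_t|\partial_ih|$. For $k\ge1$, let $y_k$ be the least $y\ge0$ with $\Pr(f>y)\le2^{-k}$. Then $y_1=0$. Set
$$d_k=y_{k+1}-y_k,\qquad f_k=\min\{(f-y_k)_+,\,d_k\}.$$
The $f_k$ are nondecreasing functions of $f$ and sum to $f$, so $\sum_k|\partial_if_k|=|\partial_if|\le|\partial_ih|$. Also $\mathbb E_tf_k\le2^{-k}d_k$. The layers with $d_k\le Ma$ therefore contribute at most $Ma$ to $\mathbb E_tf$.

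If $d_k>Ma$, Step 1 applies to $g=f_k/d_k$. This function equals $0$ with probability at least $1/2$. By minimality of $y_{k+1}$, it equals $1$ with probability at least $2^{-k-1}$. Hence $\operatorname{Var}_t(g)\ge2^{-k-2}$, and (8) gives
$$\mathbb E_tf_k\le4d_k\operatorname{Var}_t(g)\le\frac{16K\ell_t}{\log M}\,t(1-t)\sum_i\mathbb E_t|\partial_if_k|.$$

*Step 3: assembly.* Sum over $k$ and repeat the argument for $(\mu-h)_+$. The absolute differences of the two parts add up to $|\partial_ih|$. Finally, $\mathbb E_t|h-\mathbb E_th|\le2\,\mathbb E_t|h-\mu|$. ∎

### A.3 Full Proof of Theorem 1

Let $1/\log n\le\tau\le1/4$. For $t\in[\tau,1-\tau]$, we have $\ell_t\le2\log(1/\tau)$, and Lemma A.1(b) gives
$$\max_i\mathbb E_t|\partial_ih|=O\big(\delta\sqrt n\,(\log n)^{3/2}\big).$$
Apply Lemma A.2 with $M=n^{1/4}$ and integrate, using Lemma A.1(b) and (c):
$$\int_\tau^{1-\tau}\mathbb E_t|h|\,dt\le\delta+O\Big(\frac{n\delta\log(1/\tau)}{\log n}\Big)+O\big(\delta n^{3/4}(\log n)^{3/2}\big)=O\Big(\frac{n\delta\log(1/\tau)}{\log n}\Big).\tag{9}$$
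All implied constants are absolute.

*General rules.* Take $\tau=1/\log n$. By Lemma A.1(d), the two remaining intervals contribute at most $12n\delta/\log n$ to the integral. Lemma A.1(a) now gives $D=O(n\delta\log\log n/\log n)$, which is (1).

*Canonical rules.* Take $\tau=D/16\le1/8$. If $\tau<1/\log n$, then (2) follows from (1). Otherwise (9) applies. Nonnegative weights give $h\ge-1$, and so $|h|\le h+2$. By Lemma A.1(c), the two remaining intervals contribute at most $4\tau+\delta$. Lemma A.1(a) yields
$$D\le\frac D2+O\Big(\frac{n\delta\log(16/D)}{\log n}\Big),$$
which is (2). ∎

### A.4 Full Proof of Theorem 4

Fix a unit vector $z\in\mathbb R^n$. It suffices to prove $\sum_iz_i(\psi_i-\mathrm{Sh}_i)(v)\le216\,n\delta$ for $v\in\mathcal B$.

*Step 1: an auxiliary game.* Assume first that $v(S)=0$ whenever $s\ge2n/3$. Starting from $S$, add the other features in uniformly random order. When $j$ joins the current set $T$, collect the reward $z_j\partial_jv(T)$. The expected total reward is
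$$V(S)=\sum_{j\notin S}z_j\int_0^1\mathbb E_t\,\partial_jv(S\cup R)\,dt,$$
where $R$ is the random set under $\mathbb E_t$. For $i\notin S$, put $g(R)=\partial_iv(S\cup R)$. Then
$$\partial_iV(S)=-z_i\int_0^1\mathbb E_tg\,dt+\int_0^1(1-t)\sum_{j\notin S+i}z_j\,\mathbb E_t\partial_jg\,dt.$$
The functions $(\mathbf 1[j\in R]-t)/\sqrt{t(1-t)}$ are orthonormal, and the corresponding coefficients of $g$ are $\sqrt{t(1-t)}\,\mathbb E_t\partial_jg$. Since $|g|\le1$, the Bessel and Cauchy–Schwarz inequalities give
$$|\partial_iV(S)|\le1+\int_0^1\sqrt{\frac{1-t}t}\,dt=1+\frac\pi2<3.$$

*Step 2: use of the axioms.* Put $\xi_i(S)=z_i\partial_iv(S)+\partial_iV(S)$ for $i\notin S$. Then $|\xi_i|\le4$, and $\xi_i(S)=0$ for $s\ge2n/3$. Conditioning on the first added feature shows that $\sum_{i\notin S}\xi_i(S)=0$. Therefore
$$\sum_iz_i(\psi_i-\mathrm{Sh}_i)(v)=\sum_i\sum_{S\not\ni i}w_s\big(\gamma_i(S)-h(S)\big)\xi_i(S)-\sum_i(\psi_i-\mathrm{Sh}_i)(V).$$
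Wherever $\xi_i\ne0$, we have $(n-s)/n>1/3$. By (6), the first term is at most $4\cdot3\cdot2n\delta$. Since $V/3\in\mathcal B$, the second is at most $3n\delta$ in absolute value. The total is at most $27n\delta$.

*Step 3: arbitrary games.* The same bound holds if $v$ vanishes for $s\le n/3$. To see this, replace $v(S)$ by $-v(N\setminus S)$ and $p_i(S)$ by $p_i(N\setminus(S+i))$. This preserves the attributions, the Shapley values and the defect.

For general $v\in\mathcal B$, normalize $v(\emptyset)=0$, so that $|v|\le n$. Let $\chi(s)$ equal $1$ for $s\le n/3$ and $0$ for $s\ge2n/3$, with linear interpolation in between. Both $\chi v$ and $(1-\chi)v$ lie in $4\mathcal B$, and each falls under one of the two cases. Adding the bounds gives $216\,n\delta$. ∎
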